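# Estimating the cure rate from insufficient follow-up in a marginal promotion time cure model with exchangeable latency ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric cure models are normally fitted on the assumption that follow-up outlasts every susceptible failure time. Without it, independent observations do not identify the cure rate of the promotion time model. We show that clustered data can identify it from arbitrarily short follow-up, with the baseline and the joint law left unspecified, provided the latency ranks of two susceptible members of a cluster are exchangeable. The members must differ in their linear predictors, and their ranks must be dependent in a sense that covers the nondegenerate Gaussian, Clayton and shared frailty copulas. Under independent censoring whose law can be estimated at the parametric rate, we construct an estimator that is $\sqrt K$-asymptotically normal in the number $K$ of clusters. We also obtain a test for the presence of cure. For pairs with a common censoring time, we find the minimax rate when only a vanishing fraction $\epsilon$ of the susceptible failures is seen. It is $(K\epsilon)^{-1/2}$ for the Clayton copula, $(K\epsilon^4)^{-1/2}$ for frailties with a third moment, and $(K\epsilon^{2/(1+\rho)})^{-1/2}$ times an explicit logarithmic factor for the Gaussian copula. The estimator attains these rates without knowing the copula.

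## 1 Introduction

Failure times often come in clusters, such as the two eyes of a patient, the teeth in one mouth or a pair of twins. A marginal model describes the survival of each member and treats the association between members as a nuisance. When some members never fail, the margins are usually taken from the mixture cure (MC) model (Boag, 1949; Berkson and Gage, 1952) or the promotion time cure (PTC) model (Yakovlev and Tsodikov, 1996).

The main obstacle in using either model is that a cured member cannot be told from one who fails after the study ends. The standard answer is to assume *sufficient follow-up* (Maller and Zhou, 1992, 1994). Semiparametric theory for the PTC model does so through a known cure threshold (Zeng et al., 2006; Portier et al., 2017). The assumption is often doubtful and is hard to test (Yuen and Musta, 2024). The usual remedies restrict the unobserved part of the latency distribution. They impose a parametric family or use extreme value extrapolation, which needs follow-up to reach into the tail (Escobar-Bach and Van Keilegom, 2019; Escobar-Bach et al., 2022).

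For clustered data, Chatterjee and Shih (2001) combined a model for the cure statuses with a copula for the latency times. This construction was developed, with parametric families for the association, by Wienke et al. (2003), Su and Lin (2019), Jiang and Cook (2020) and Hino et al. (2026). Niu and Peng (2013) used generalized estimating equations (GEE) for the marginal MC model. Xiao et al. (2025) proposed GEE and quadratic inference function (QIF) methods for the marginal PTC model. They assume a known cure threshold and use the association to reduce variance. Their simulated data have more structure than their estimators use, since the PTC margins are rewritten as a mixture and the latency times are drawn from a Gaussian copula. We know of no earlier work showing that structure of this kind can replace sufficient follow-up when both the baseline and the copula are unspecified.

In this paper we show that it can, if the latency ranks are exchangeable and suitably dependent and the linear predictor varies within clusters. For each pair in which both members fail, plot the two cumulative incidences at the failure times. Each coordinate is a latency rank multiplied by the probability of being susceptible. If the ranks are exchangeable, the plot becomes symmetric once the axes are rescaled by these probabilities. Their ratio can therefore be read from any neighbourhood of the origin, and in the PTC model this ratio determines the cure rate. Restoring a symmetry by transforming and trimming is a device of Powell (1986) and Honoré (1992) for truncated regression. The use of infinitely many moments to secure global identification follows Carrasco and Florens (2000) and Domínguez and Lobato (2004).

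Section 2 sets out the model, the identification theorem and the estimator. Section 3 gives minimax rates for pairs when follow-up shrinks to zero. Section 4 discusses the scope of the results, and the appendices contain the proofs.

## 2 Marginal PTC model and estimation methods

### 2.1 Marginal PTC model with insufficient follow-up

We observe $K$ independent and identically distributed clusters of fixed size $n\ge2$, and omit the cluster index where possible. Member $j$ has covariates $X_j\in\mathbb R^{p_X}$, failure time $\tilde T_j\in(0,\infty]$, censoring time $C_j$ and status $Y_j=I(\tilde T_j<\infty)$. The data $O$ from a cluster consist of $\mathbf X=(X_1,\dots,X_n)$, $T_j=\min(\tilde T_j,C_j)$ and $\delta_j=I(\tilde T_j\le C_j)$. The marginal model is

$$P(\tilde T_j>t\mid\mathbf X)=\exp\{-w_j\Lambda(t)\},\qquad w_j=\exp(\beta^TX_j),\qquad \Lambda(\infty)=\theta. \tag{1}$$

In the usual notation, $\log\theta$ is the intercept and $\Lambda/\theta$ is the baseline distribution function. Member $j$ is susceptible with probability $\pi_j=\pi_j(\theta)=1-e^{-\theta w_j}$. We allow $\theta=\infty$, meaning that nobody is cured. The study ends at $\tau$, and we put $L=\Lambda(\tau)$. Follow-up is sufficient if $L=\theta$.

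For a susceptible member, define the cumulative incidence at failure and the *latency rank* by

$$V_j=1-\exp\{-w_j\Lambda(\tilde T_j)\},\qquad U_j=V_j/\pi_j .$$

Given $\mathbf X$ and $Y_j=1$, the rank is uniform on $(0,1)$. Let

$$H_{jk}(u,v\mid\mathbf X)=P(Y_j=Y_k=1,\ U_j\le u,\ U_k\le v\mid\mathbf X).$$

We call a function $H$ on $[0,1]^2$ *rigid* if there are no $s,m\in(0,1)$ for which

$$H(su,v)=H(u,sv)\quad\text{for all }u,v\in[0,m]. \tag{2}$$

The independence copula $uv$ is not rigid. We use the following conditions.

- **A1.** The covariates are bounded, $\sum_jE\{(1,X_j^T)^T(1,X_j^T)\}$ is nonsingular, $\Lambda$ is absolutely continuous, and $0<L<\infty$.
- **A2.** Given $\mathbf X$, the vector of censoring times is independent of the vector of failure times. Also $C_j\le\tau$, and $P(C_1=\dots=C_n=\tau\mid\mathbf X)$ is bounded away from zero.
- **A3.** $H_{jk}(u,v\mid\mathbf X)=H_{jk}(v,u\mid\mathbf X)$ for all $j\ne k$.
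- **A4.** For some $j\neq k$ there is a set of $\mathbf X$ of positive probability on which $w_j\ne w_k$ and $H_{jk}(\cdot,\cdot\mid\mathbf X)$ is rigid.

Condition A3 is the substantive assumption. It holds in the construction of Chatterjee and Shih (2001), where $H_{jk}=p_{jk}\mathcal C$ with $p_{jk}=P(Y_j=Y_k=1\mid\mathbf X)$, whenever the copula $\mathcal C$ is symmetric. Both factors may depend on the pair and on $\mathbf X$ in any way. Only pairs enter A3, so it covers Gaussian copulas with any correlation matrix, including AR(1). Rigidity is usually easy to check.

**Lemma 1.** *Let $p>0$ and let $\mathcal C$ be a copula that is real analytic on $(0,1)^2$, with $\mathcal C(s,s)\ne s^2$ for all $s\in(0,1)$. Then $p\,\mathcal C$ is rigid.*

The lemma applies to the Gaussian copula with $0<|\rho|<1$ and to the Clayton copula with a positive parameter. It also applies to the copula induced by any nondegenerate shared frailty $Z>0$ acting on the latency hazards. In that case $\mathcal C(s,s)-s^2=\operatorname{var}(e^{-hZ})>0$, where $Ee^{-hZ}=1-s$. Analyticity serves only to verify A4 at the true law. The estimator does not use it, and it is not imposed on competing laws.

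### 2.2 Identification of the cure rate

**Theorem 1.**

*(a) Replace (1) by arbitrary continuous margins $F_j(t\mid\mathbf X)=P(\tilde T_j\le t\mid\mathbf X)$ with $F_j(\tau\mid\mathbf X)>0$. Put $V_j=F_j(\tilde T_j\mid\mathbf X)$ and $\pi_j=P(Y_j=1\mid\mathbf X)$. Among all such laws satisfying A2 and A3, the ratio $\pi_j/\pi_k$ is identified at almost every $\mathbf X$ at which the true $H_{jk}$ is rigid.*

*(b) Among the laws satisfying (1) and A1–A3, the parameters $\theta\in[L,\infty]$ and $\beta$ are identified at every law that satisfies A4.*

*(c) Suppose that (1), A1 and A2 hold and $L<\theta$. For each $\vartheta\in[L,\theta)$ there is a law satisfying (1), A1 and A2, with $\vartheta$ in place of $\theta$, under which $O$ has the same distribution. This law also satisfies A3 if the true law does and, almost surely, each pair has either $w_j=w_k$ or $H_{jk}(u,v\mid\mathbf X)=p_{jk}uv$.*

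*(d) Suppose instead that $X_1=\dots=X_n$ and $\beta\neq0$. Consider the laws satisfying (1), A1 and A2 for which $H_{12}=p(\mathbf X)\mathcal C$, with $p>0$ and a copula $\mathcal C$ that does not depend on $\mathbf X$. Among these laws, $\theta$ is identified if the true copula satisfies the conditions of Lemma 1.*

Appendix A contains the proof. Part (a) uses no regression model. In a paired trial it identifies the ratio of the eventual risks under treatment and control, and so separates prevention from delay. It also bounds the cure probability of member $j$ below by $1-\pi_j/\pi_k$.

Parts (b) and (c) give an exact answer for the Gaussian latency copula. Under A1–A3, with $p_{jk}>0$ and $L<\theta$, the cure rate is identified if and only if, with positive probability, some pair has both $\rho\ne0$ and $w_j\ne w_k$. Part (d) covers covariates that are constant within clusters, at the price of a copula common to all clusters.

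### 2.3 Estimating functions for $\theta$

Put $b_j=1-e^{-Lw_j}$ and $r_{jk}(\vartheta)=\pi_j(\vartheta)/\pi_k(\vartheta)$. With $\kappa(x)=x/(e^x-1)$,

$$\partial_\vartheta\log r_{jk}(\vartheta)=\{\kappa(\vartheta w_j)-\kappa(\vartheta w_k)\}/\vartheta . \tag{3}$$

The function $\kappa$ is strictly decreasing. Hence, for $w_j<w_k$, the ratio $r_{jk}$ increases strictly from $w_j/w_k$ at $0$, through $b_j/b_k$ at $L$, to $1$ at $\infty$. Define

$$R_{jk}(\vartheta)=\big(V_j/b_j,\ r_{jk}(\vartheta)V_k/b_j\big).$$

For $w_j<w_k$ and $\vartheta\ge L$, this point lies in $(0,1)^2$ only if both failures occur before $\tau$. At $\vartheta=\theta$ its law on that square is symmetric.

We measure asymmetry with test functions. Let $B_1,B_2,\dots$ enumerate the tensor product cubic B-splines, on all dyadic grids, whose supports lie in $\mathbb R^{np_X}\times(0,1)^2$. Put

$$a_l(\mathbf x,y,z)=\sigma_l\{B_l(\mathbf x,y,z)-B_l(\mathbf x,z,y)\},$$

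with $\sigma_l>0$ chosen so that $\sum_l\|a_l\|_{C^2}^2<\infty$. Standard spline approximation gives the following property.

**(S)** Every smooth function with compact support in $\mathbb R^{np_X}\times(0,1)^2$ that is antisymmetric in $(y,z)$ is a $C^1$ limit of linear combinations of the $a_l$, all supported in one compact subset.

Let $G_{jk}(t,t'\mid\mathbf X)=P(C_j\ge t,C_k\ge t'\mid\mathbf X)$ and $\eta=(\beta,\Lambda,\{G_{jk}\})$, with times restricted to $[0,\tau]$. The extended score $g\in\ell^2$ has coordinates

$$g_{jkl}(O;\vartheta,\eta)=\frac{\delta_j\delta_k\,\omega_{jk}}{G_{jk}(T_j,T_k\mid\mathbf X)}\,a_l\{\mathbf X,R_{jk}(\vartheta)\},\qquad \omega_{jk}=\{\max(w_k-w_j,0)\}^3 . \tag{4}$$

Write $\Psi(\vartheta)=Eg(O;\vartheta,\eta)$ and $\hat\Psi(\vartheta)=K^{-1}\sum_ig(O_i;\vartheta,\hat\eta)$. The estimation procedure has three steps.

1. Compute the partial likelihood estimator $\hat\beta$ and the Breslow estimator $\hat\Lambda$ under working independence, and put $\hat L=\hat\Lambda(\tau)$.
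2. Estimate the censoring distributions $G_{jk}$.
3. Let $\hat\theta$ minimize $\|\hat\Psi(\vartheta)\|$ over $[\hat L,\infty]$. Estimate the cure probability at $x$ by $\exp(-\hat\theta e^{\hat\beta^Tx})$.

We need one condition on the first two steps.

- **A5.** In supremum norm, $\hat\eta-\eta=O_p(K^{-1/2})$ and $\hat\eta-\eta=K^{-1}\sum_i\xi(O_i)+o_p(K^{-1/2})$, where $\xi$ is bounded and has mean zero.

For $(\hat\beta,\hat\Lambda)$ this is the expansion of Spiekerman and Lin (1998). For $\hat G_{jk}$ it is trivial when the censoring law is known. It holds for products of Kaplan–Meier estimators when the censoring times are mutually independent and free of covariates. It holds for the estimator of Dabrowska (1988) under any joint censoring law free of covariates, provided $P(T_j=T_k=\tau)>0$ (Gill et al., 1995).

### 2.4 Asymptotic properties and the QIF test

Let $\partial_\eta g[\xi]$ be the derivative of $g$ in the direction $\xi$, and define

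$$\psi(o;\vartheta)=g(o;\vartheta,\eta)-\Psi(\vartheta)+E\{\partial_\eta g(O;\vartheta,\eta)[\xi(o)]\}.$$

Select $D$ coordinates, indicated by a subscript $D$. Let $\Omega(\vartheta)$ be the covariance matrix of $\psi_D(O;\vartheta)$ and let $\hat\Omega(\vartheta)$ be a consistent estimator of it. Following Qu et al. (2000), form the QIF

$$Q(\vartheta)=K\,\hat\Psi_D(\vartheta)^T\hat\Omega(\vartheta)^{-1}\hat\Psi_D(\vartheta).$$

**Theorem 2.** *Assume (1), A1–A3 and A5, and let $K\to\infty$.*

*(a) Under A4, $\hat\theta\to\theta$ in probability, for any $\theta\in[L,\infty]$.*

*(b) If A4 holds and $L<\theta<\infty$, then $\dot\Psi=\partial_\vartheta\Psi(\theta)\neq0$ and*

$$\sqrt K(\hat\theta-\theta)=-\frac1{\sqrt K}\sum_{i=1}^K\frac{\langle\dot\Psi,\psi(O_i;\theta)\rangle}{\|\dot\Psi\|^2}+o_p(1).$$

*Hence $(\hat\theta,\hat\beta)$ and the estimated cure probabilities are asymptotically normal at rate $\sqrt K$.*

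*(c) If $\Omega(\theta)$ is nonsingular, then $Q(\theta)\to\chi^2_D$ in distribution, whether or not A4 holds. If A4 holds and $\theta<\infty$, some coordinate of $\Psi(\infty)$ is nonzero. When such a coordinate is selected and $\Omega(\infty)$ is nonsingular, $Q(\infty)\to\infty$ in probability.*

Appendix B contains the proof. No density is assumed for $H_{jk}$. Inverting $Q$ gives confidence sets that remain valid when $\theta$ is not identified, as in Stock and Wright (2000). The statistic $Q(\infty)$ tests the hypothesis of no cure without requiring a plateau in the survival curve.

The identification is also stable. In case (b), the unique zero and nonzero derivative of $\Psi$ imply that $\|\Psi(\vartheta)\|$ is at least a constant times $\min(1,|\vartheta-\theta|)$ on $[L,\infty]$. Suppose the joint failure law is changed by a small amount $\iota$ in total variation, with the margins and censoring unchanged. Then $\Psi$ changes by $O(\iota)$, and the minimizer of $\|\Psi\|$ moves by $O(\iota)$.

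## 3 Minimax rates under very short follow-up

### 3.1 Setting

We now ask how many clusters are needed when the study sees almost none of the susceptible failures. Let $n=2$ and $C_1=C_2=\tau_K$, so that $G_{12}\equiv1$ is known. Fix a covariate law satisfying A1, a vector $\beta$ with $P(w_1\ne w_2)>0$, a symmetric copula $\mathcal C$, and numbers $0<\theta_1<\theta_2<\infty$.

Let $\mathcal P_K$ consist of the laws satisfying (1) and A1 for which

$$\theta\in[\theta_1,\theta_2],\qquad \Lambda(\tau_K)=\epsilon=\epsilon_K,\qquad H_{12}=p(\mathbf X)\,\mathcal C,$$

and for which all four probabilities of $(Y_1,Y_2)$ given $\mathbf X$ are at least $p_0$. Here $p_0>0$ is less than half the smallest value that these probabilities take under independent statuses. The fraction of susceptible members seen to fail is of order $\epsilon$.

Suppose that $\mathcal C$ has a positive, continuously differentiable density $c$ on $(0,1)^2$, and put $\gamma(u,v)=u\,\partial_u\log c(u,v)$. We assume that there are a constant $\alpha$ and positive numbers $q_\epsilon$ and $d_\epsilon=O(1)$ with the following properties as $\epsilon\to0$.

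- **B1.** Locally uniformly on $(0,\infty)^2$,
$$\epsilon^2c(\epsilon y,\epsilon z)/q_\epsilon\to c_0(y,z)>0,\qquad \{\gamma(\epsilon y,\epsilon z)-\alpha\}/d_\epsilon\to\gamma_0(y,z),$$
and $\gamma_0(y,z)\ne\gamma_0(z,y)$ for $y\neq z$.
- **B2.** For every $M$, $\ \iint_{[0,M\epsilon]^2}\{1+(\gamma-\alpha)^2/d_\epsilon^2\}\,c\,du\,dv=O(q_\epsilon)$.

Thus $q_\epsilon$ is the order of the probability of seeing both failures, as in Ledford and Tawn (1996). The number $d_\epsilon$ measures how far $c$ is from a multiple of $(uv)^\alpha$, which would carry no information on $\theta$.

### 3.2 Results

**Theorem 3.** *In the setting of Section 3.1, assume B1 and B2, let $\epsilon_K\to0$, and put $I_K=Kq_\epsilon d_\epsilon^2$.*

*(a) If $I_K\to\infty$, then $|\hat\theta-\theta|+|\hat\beta-\beta|=O_p(I_K^{-1/2})$ uniformly over $\mathcal P_K$.*

*(b) There is a $c_1>0$ such that, for all large $K$ and every estimator $\check\theta$,*

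$$\sup_{P\in\mathcal P_K}P\big\{|\check\theta-\theta|\ge c_1\min(1,I_K^{-1/2})\big\}\ge\tfrac14 .$$

*This holds even if $\beta$, $\mathcal C$ and the restriction of $\Lambda$ to $[0,\tau_K]$ are known.*

*(c) Conditions B1 and B2 hold in the following cases.*

| Latency copula | Order of $I_K$ |
|---|---|
| Clayton, $\mathcal C=(u^{-\nu}+v^{-\nu}-1)^{-1/\nu}$ with $\nu>0$ | $K\epsilon$ |
| Gaussian with $\rho\in(-1,1)$, $\rho\neq0$ | $K\epsilon^{2/(1+\rho)}\{\log(1/\epsilon)\}^{1/(1+\rho)-3}$ |
| Nondegenerate shared frailty $Z>0$ with $EZ^3<\infty$ | $K\epsilon^4$ |

Appendix C contains the proof. The same rates apply to the cure probability at any fixed covariate value, and consistent estimation is possible exactly when $I_K\to\infty$.

The Clayton copula is applied here to distribution functions, so that early failures are strongly dependent. In that case the error is of the order of the inverse square root of the number of observed failures, however short the study. Gamma frailty belongs to the last row and makes short follow-up far more costly.

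## 4 Conclusions and discussions

In the marginal PTC model, within-cluster association can do more than reduce variance. Under A1–A5 it takes the cure rate from unidentified to $\sqrt K$-estimable. For pairs with a common censoring time, the estimator also adapts to the optimal rate for very short follow-up.

The price is A3, which concerns the mechanism of the dependence and needs subject-matter support. It says that covariates do not affect which of two susceptible members has the earlier rank.

A different mechanism starts from exchangeable unit exponential variables $E_j$, sets $\tilde T_j=\Lambda^{-1}(E_j/w_j)$, and declares member $j$ cured if $E_j>\theta w_j$. The positive stable frailty model of Chen et al. (2002) is of this kind. There A3 generally fails and $\theta$ is not identified. Continuing $\Lambda$ to infinity after $\tau$ gives a law with the same observed data that satisfies A3 and has no cure. If that law satisfies A4 and A5, Theorem 2(a) gives $\hat\theta\to\infty$. The method then reports no cure, and does not return a spurious finite value.

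We have not determined the best asymptotic variance for fixed $\tau$. Parts (a) and (d) of Theorem 1 are identification results only. All estimation results are asymptotic, and finite-sample behaviour remains to be studied.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Suppose that (2) holds for $\mathcal C$. Both sides are analytic on $(0,1)^2$, so they agree on the whole square. Taking $u=s$ and letting $v\to1$ gives $s^2=\mathcal C(s,s)$, a contradiction. ∎

**Proof of Theorem 1.** (a) Fix $\mathbf X$. Under A2, the law of $(T_j,\delta_j)$ determines $F_j$ on $[0,\tau]$. Choose $t_j,t_k<\tau$ such that $F_j(t_j)$ and $F_k(t_k)$ lie in $(0,1/2)$. Then $P(T_j>t_j,T_k>t_k\mid\mathbf X)>0$. Under independent censoring, the law of a censored pair determines the joint survival function on any rectangle with this property (Dabrowska, 1988). Moreover,

$$P(\tilde T_j\le t,\tilde T_k\le t'\mid\mathbf X)=H_{jk}\{F_j(t)/\pi_j,\ F_k(t')/\pi_k\}.$$

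Consider a second law, marked by primes, with the same distribution of $O$, and put $\lambda_j=\pi_j'/\pi_j$. For all small $u,v$ we obtain

$$H_{jk}'(u,v)=H_{jk}(\lambda_ju,\lambda_kv). \tag{5}$$

Both functions are symmetric, so $H_{jk}(\lambda_ju,\lambda_kv)=H_{jk}(\lambda_ku,\lambda_jv)$ near the origin. If $\lambda_j\ne\lambda_k$, this is (2) with $s$ equal to the smaller of the two divided by the larger. Rigidity therefore forces $\lambda_j=\lambda_k$.

(b) The margins determine $\log L+\beta^TX_j$, and hence $L$ and $\beta$ by A1. Part (a) and A4 determine $r_{jk}(\theta)$ on a set of positive probability where $w_j\neq w_k$. By (3), this determines $\theta$.

(c) Replace $\tilde T_j$ by $\infty$ whenever $\Lambda(\tilde T_j)>\vartheta$. Since $\vartheta\ge L$, the observed data do not change. The new times satisfy (1) with baseline $\min(\Lambda,\vartheta)$. Equation (5) now holds on all of $[0,1]^2$, with $\lambda_j=\pi_j(\vartheta)/\pi_j(\theta)$. Its right side is symmetric in each of the two stated cases.

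(d) Suppose that $\theta'\ne\theta$. By A1 and $\beta\neq0$, there are covariate values $x$ and $x'$ at which (5) holds and $w$ differs. By (3), the ratio $\lambda=\pi'/\pi$ also differs at $x$ and $x'$. At each of these values, (5) expresses the same copula $\mathcal C'$ as a positive multiple of $\mathcal C(\lambda u,\lambda v)$ near the origin. Hence $\mathcal C(su,sv)=A\,\mathcal C(u,v)$ near the origin for some $s<1$ and $A>0$. By analyticity this holds on $(0,1)^2$.

Letting $v\to1$ shows that $\mathcal C(\cdot,s)$ is linear on $(0,s)$, and hence on $(0,1)$. Thus $\mathcal C(u,s)=us$, which contradicts $\mathcal C(s,s)\ne s^2$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: the zeros of $\Psi$.** Let $\vartheta\ge L$, and consider a pair with $w_j<w_k$. Put $m=b_j/\pi_j$ and $s=r_{jk}(\theta)/r_{jk}(\vartheta)$, so that $R_{jk}(\vartheta)=(U_j/m,\ U_k/(sm))$.

Given the failure times and $\mathbf X$, the weight $\delta_j\delta_k/G_{jk}$ has mean $I(\tilde T_j\le\tau,\tilde T_k\le\tau)$. For susceptible pairs this indicator equals one whenever $R_{jk}(\vartheta)\in(0,1)^2$. Therefore

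$$\Psi_{jkl}(\vartheta)=E\Big[\omega_{jk}\int a_l\Big(\mathbf X,\frac um,\frac v{sm}\Big)\,dH_{jk}(u,v\mid\mathbf X)\Big]. \tag{6}$$

At $\vartheta=\theta$ we have $s=1$, and A3 gives $\Psi(\theta)=0$.

Conversely, suppose that $\Psi(\vartheta)=0$. By (S), the right side of (6) vanishes with $a_l$ replaced by $f(\mathbf x)a(y,z)$, for all smooth compactly supported $f$ and antisymmetric $a$. Let $f$ vary, and let $a$ range over a countable dense set. It follows that, for almost every $\mathbf X$ with $w_j<w_k$, the image of $H_{jk}$ under $(u,v)\mapsto(u/m,v/(sm))$ is symmetric on $(0,1)^2$.

The measure $H_{jk}$ puts no mass on horizontal or vertical lines. Using A3, we get

$$H_{jk}(my,smz)=H_{jk}(smy,mz),\qquad y,z\in[0,1].$$

If $\vartheta\ne\theta$, then $s\ne1$ by (3), and this is (2) with $\min(s,1/s)$ in place of $s$. Under A4, $\theta$ is therefore the only zero of $\Psi$ in $[L,\infty]$.

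**Step 2: the derivative is nonzero.** Let $L<\theta<\infty$. Let $\mu_{\mathbf X}$ be the image of $H_{jk}$ under $(u,v)\mapsto(u/m,v/m)$, which is a symmetric measure. Differentiating (6) gives

$$\dot\Psi_{jkl}=E\Big[\omega_{jk}\,\partial_\vartheta\log r_{jk}(\theta)\int z\,\partial_za_l(\mathbf X,y,z)\,d\mu_{\mathbf X}\Big].$$

Suppose that $\dot\Psi=0$. By (3) and the argument of Step 1, for almost every $\mathbf X$ with $w_j<w_k$ we have $\int z\,\partial_za\,d\mu_{\mathbf X}=0$ for all smooth antisymmetric $a$ with compact support in $(0,1)^2$. Take $a(y,z)=f(y,z)-f(z,y)$. The symmetry of $\mu_{\mathbf X}$ gives

$$\int(z\,\partial_zf-y\,\partial_yf)\,d\mu_{\mathbf X}=0\qquad\text{for all }f\in C_c^\infty\{(0,1)^2\}.$$

If $f$ is supported in $(0,1/2)^2$, it follows that $\int f(e^{-t}y,e^tz)\,d\mu_{\mathbf X}$ is constant for $0\le t\le\log2$. Approximating indicators of rectangles, we obtain

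$$H_{jk}(2my,mz/2)=H_{jk}(my,mz),\qquad y,z\le1/2.$$

This is (2) with $s=1/2$ on $[0,m/2]^2$, and it contradicts A4.

**Step 3: linearization.** The function $g(O;\vartheta,\eta)$ depends on $\eta$ only through the finite list $\beta$, $L$, $\Lambda(T_j)$ and $G_{jk}(T_j,T_k\mid\mathbf X)$. As an $\ell^2$-valued function of this list, it has bounded first and second derivatives near the true value, uniformly in $O$ and $\vartheta\in[L/2,\infty]$. This uses A1, A2 and $\sum_l\|a_l\|_{C^2}^2<\infty$.

The function $g$ is also equicontinuous in $\vartheta$ on this compact interval, and the same is true of $\partial_\vartheta g$ near any finite $\theta$. By A5 and the law of large numbers, $\hat\Psi\to\Psi$ in probability uniformly on $[L/2,\infty]$. Likewise $\partial_\vartheta\hat\Psi\to\partial_\vartheta\Psi$ uniformly near a finite $\theta$.

For fixed $\vartheta$, Taylor's formula and A5 give

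$$\hat\Psi(\vartheta)=\frac1K\sum_ig(O_i;\vartheta,\eta)+\frac1{K^2}\sum_{i,i'}\partial_\eta g(O_i;\vartheta,\eta)[\xi(O_{i'})]+o_p(K^{-1/2}).$$

The kernel of the double sum is bounded and has mean zero in its second argument. Subtracting its mean over the first argument leaves a degenerate V-statistic, whose mean squared norm is $O(K^{-2})$. Hence

$$\hat\Psi(\vartheta)-\Psi(\vartheta)=K^{-1}\sum_i\psi(O_i;\vartheta)+o_p(K^{-1/2}). \tag{7}$$

**Step 4: conclusion.** Since $\hat L\to L$ in probability,

$$\|\hat\Psi(\hat\theta)\|\le\|\hat\Psi\{\max(\theta,\hat L)\}\|=o_p(1).$$

Uniform convergence, compactness and Step 1 prove (a).

In case (b), $\hat\theta$ is interior with probability tending to one. Then $\langle\partial_\vartheta\hat\Psi(\hat\theta),\hat\Psi(\hat\theta)\rangle=0$. Substitute $\hat\Psi(\hat\theta)=\hat\Psi(\theta)+\{\dot\Psi+o_p(1)\}(\hat\theta-\theta)$ and use Step 2 and (7). This gives the stated expansion. Joint normality follows from A5 and the central limit theorem.

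The first claim in (c) follows from (7) and $\Psi(\theta)=0$, neither of which uses A4. The remaining claims follow from Step 1 and $\hat\Psi(\infty)\to\Psi(\infty)$. ∎

## Appendix C. Proof of Theorem 3

Write $q=q_\epsilon$ and $d=d_\epsilon$. By B1, the square $[\epsilon,2\epsilon]^2$ has $\mathcal C$-mass of order $q$, so $q=O(\epsilon)$. We have $b_j/\pi_j\asymp\epsilon$ uniformly. Hence B2 gives $P(\delta_1\delta_2=1)=O(q)$.

### Proof of (a)

It suffices to treat an arbitrary sequence of laws from $\mathcal P_K$. Note that $K\epsilon\to\infty$, because $I_K=O(K\epsilon)$.

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). For a class of functions with polynomial uniform covering numbers and envelope $\mathsf F$, the expected supremum of the deviation of the sample mean is at most a constant times $(E\mathsf F^2/K)^{1/2}$. The constant does not depend on the law.

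**Step 1: the marginal estimators.** We show that

$$e_K:=|\hat\beta-\beta|+\epsilon^{-1}\sup_{t\le\tau_K}|\hat\Lambda(t)-\Lambda(t)|=O_p\{(K\epsilon)^{-1/2}\}. \tag{8}$$

Let $N_{ij}(t)=\delta_{ij}I(T_{ij}\le t)$ and $\bar N=K^{-1}\sum_{i,j}N_{ij}$. For $h=0,1,2$, put

$$\hat S_h(t,b)=K^{-1}\sum_{i,j}I(T_{ij}\ge t)X_{ij}^{\otimes h}e^{b^TX_{ij}},\qquad S_h=E\hat S_h.$$

The maximal inequality gives $\hat S_h-S_h=O_p(K^{-1/2})$, uniformly over $t\le\tau_K$ and $b$ in a ball around $\beta$. Also $\bar N(\tau_K)/\epsilon\to E(w_1+w_2)$ in probability. The partial likelihood score at $\beta$, divided by $K$, is therefore

$$K^{-1}\sum_{i,j}\int(X_{ij}-S_1/S_0)\,dN_{ij}+O_p(\epsilon K^{-1/2}).$$

The cluster terms in this sum have mean zero and variance $O(\epsilon)$, so the score is $O_p\{(\epsilon/K)^{1/2}\}$. By A1, with probability tending to one, the negative Hessian divided by $K$ has smallest eigenvalue at least a constant times $\epsilon$ throughout the ball. Concavity gives the bound for $\hat\beta$.

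It follows that, uniformly in $t$,

$$\hat\Lambda(t)=\int_0^t\frac{d\bar N}{S_0(\cdot,\beta)}+O_p\{(\epsilon/K)^{1/2}\}.$$

The integral has mean $\Lambda(t)$. It is the sample mean of a monotone family of functions whose envelope has second moment $O(\epsilon)$. The maximal inequality completes the proof of (8).

**Step 2: the noise.** We show that

$$\sup_{0<\vartheta\le\infty}\|\hat\Psi(\vartheta)-\Psi(\vartheta)\|=O_p\{(q/K)^{1/2}\}. \tag{9}$$

When $\delta_1\delta_2=1$, we have $V_j=O(\epsilon)$ and $b_j\asymp\epsilon$. Estimating $\eta$ changes each of these by $O(\epsilon e_K)$. It changes $\omega_{jk}$ and $r_{jk}(\vartheta)$ by $O(e_K)$, uniformly in $\vartheta$, because $\kappa$ is bounded. Thus $g$ changes by $O(e_K)\delta_1\delta_2$. The average change is $O_p\{q(K\epsilon)^{-1/2}\}$, which is within (9) since $q=O(\epsilon)$.

Next put $W(\vartheta)=K^{-1}\sum_ig(O_i;\vartheta,\eta)-\Psi(\vartheta)$. Variance bounds give

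$$E\|W(\theta)\|=O\{(q/K)^{1/2}\},\qquad E\|\partial_\vartheta W(\vartheta)\|=O\{(q/K)^{1/2}\}\sup_{\mathbf x,j,k}|\partial_\vartheta r_{jk}(\vartheta)|.$$

By (3), the last supremum is bounded and decays exponentially in $\vartheta$. The inequality $\sup\|W\|\le\|W(\theta)\|+\int_0^\infty\|\partial_\vartheta W\|\,d\vartheta$ now proves (9).

**Step 3: the signal.** Put $\Delta(\vartheta)=\min(1,|\vartheta-\theta|)$. We show that, for some $c_2>0$ and all large $K$,

$$\|\Psi(\vartheta)\|\ge c_2\,qd\,\Delta(\vartheta)\qquad\text{for all }\vartheta\in(0,\infty]. \tag{10}$$

If this fails, there is a subsequence of laws and points $\vartheta_K\neq\theta$ along which $\|\Psi(\vartheta_K)\|/\{qd\,\Delta(\vartheta_K)\}\to0$. Passing to a further subsequence, we may assume that:

- $\theta$ converges in $[\theta_1,\theta_2]$ and $\vartheta_K$ converges in $[0,\infty]$;
- $\vartheta_K-\theta$ has constant sign;
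- $p(\cdot)$ converges weak-\* in $L^\infty$ to some $\bar p\ge p_0$.

Choose the order $(j,k)$ so that $P(w_j<w_k)>0$, and define $m$ and $s$ as in Appendix B. On $\{w_j<w_k\}$, (3) gives the bounded pointwise limits

$$m/\epsilon\to\bar m>0,\qquad s\to\bar s>0,\qquad \frac{\log s}{\Delta(\vartheta_K)}\to\lambda\ne0 .$$

Moreover, $m/\epsilon$ and $s$ are bounded away from zero.

For fixed $l$ and large $K$, formula (6) holds for every $\vartheta>0$. The reason is that $r_{jk}(\vartheta)\ge w_j/w_k=\{1+O(\epsilon)\}b_j/b_k$, while $a_l$ vanishes near the boundary of the unit square. By the antisymmetry of $a_l$ and the symmetry of $c$,

$$\Psi_{jkl}(\vartheta_K)=\tfrac12E\Big[\omega_{jk}\,p\,sm^2\iint a_l\,\{c(my,smz)-c(smy,mz)\}\,dy\,dz\Big].$$

Put $(u_t,v_t)=(s^{1-t}my,\ s^tmz)$. The difference in braces equals

$$\log s\int_0^1c(u_t,v_t)\{\gamma(v_t,u_t)-\gamma(u_t,v_t)\}\,dt .$$

On the support of $a_l$, the points $(u_t,v_t)/\epsilon$ stay in a compact subset of $(0,\infty)^2$. Condition B1 therefore yields

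$$\frac{\Psi_{jkl}(\vartheta_K)}{qd\,\Delta(\vartheta_K)}\to\tfrac12E\Big[\omega_{jk}\,\bar p\,\bar s\,\bar m^2\lambda\iint a_lJ\,dy\,dz\Big],$$

where, with $(\bar u_t,\bar v_t)=(\bar s^{1-t}\bar my,\ \bar s^t\bar mz)$,

$$J(\mathbf X,y,z)=\int_0^1c_0(\bar u_t,\bar v_t)\{\gamma_0(\bar v_t,\bar u_t)-\gamma_0(\bar u_t,\bar v_t)\}\,dt.$$

The function $J$ is locally bounded. It is antisymmetric in $(y,z)$, as the substitution $t\mapsto1-t$ shows. If $y/z>\max(\bar s,1/\bar s)$, then $\bar u_t>\bar v_t$ for all $t$. By B1 and continuity the integrand then has one strict sign, so $J\ne0$. By (S), the limit is nonzero for some $l$. This contradiction proves (10).

**Step 4: conclusion.** With probability tending to one, $0<\hat L<\theta$, and hence $\|\hat\Psi(\hat\theta)\|\le\|\hat\Psi(\theta)\|$. Since $\Psi(\theta)=0$, the norm $\|\Psi(\hat\theta)\|$ is at most twice the supremum in (9). By (10),

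$$\Delta(\hat\theta)=O_p\{(q/K)^{1/2}/(qd)\}=O_p(I_K^{-1/2}).$$

The bound for $\hat\beta$ follows from (8) and $I_K=O(K\epsilon)$.

### Proof of (b)

Let $\theta=(\theta_1+\theta_2)/2$, and fix a strictly increasing baseline on $[0,\tau_K]$ with $\Lambda(\tau_K)=\epsilon$. For $\vartheta$ near $\theta$, define $P_\vartheta$ as follows. Continue the baseline after $\tau_K$ so that it tends to $\vartheta$. Draw the ranks from $\mathcal C$, independently of the statuses and covariates. Give the statuses the margins $\pi_j(\vartheta)$ and the joint probability

$$p_\vartheta=\pi_1(\theta)\pi_2(\theta)\Big\{\frac{\pi_1(\vartheta)\pi_2(\vartheta)}{\pi_1(\theta)\pi_2(\theta)}\Big\}^{1+\alpha}.$$

By the choice of $p_0$, we have $P_\vartheta\in\mathcal P_K$ for all $\vartheta$ in a fixed neighbourhood of $\theta$ and all large $K$.

The data are equivalent to $\mathbf X$ and $(\delta_j,\delta_jV_j)_{j=1,2}$. Given $\mathbf X$, the density of a double failure on $[0,b_1]\times[0,b_2]$ is

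$$f_\vartheta(y,z)=\frac{p_\vartheta}{\pi_1(\vartheta)\pi_2(\vartheta)}\,c(u,v),\qquad u=\frac y{\pi_1(\vartheta)},\quad v=\frac z{\pi_2(\vartheta)}.$$

The exponent in $p_\vartheta$ was chosen so that

$$\partial_\vartheta\log f_\vartheta=-\{\gamma(u,v)-\alpha\}\,\partial_\vartheta\log\pi_1-\{\gamma(v,u)-\alpha\}\,\partial_\vartheta\log\pi_2 .$$

By B2, $\iint(\partial_\vartheta\sqrt{f_\vartheta})^2=O(qd^2)$. The Cauchy–Schwarz inequality then gives, uniformly in $\mathbf X$,

$$\mathsf h^2:=\iint\big(\sqrt{f_\vartheta}-\sqrt{f_\theta}\big)^2\,dy\,dz=O\{qd^2(\vartheta-\theta)^2\}.$$

The density of a failure of member 1 alone is $1-\int_0^{b_2}f_\vartheta\,dz$, which is at least $1-p_\vartheta/\pi_1(\vartheta)\ge p_0$. Since $\int f_\vartheta\,dz\le1$,

$$\Big\{\int(f_\vartheta-f_\theta)\,dz\Big\}^2\le4\int\big(\sqrt{f_\vartheta}-\sqrt{f_\theta}\big)^2dz .$$

This outcome therefore adds at most $\mathsf h^2/p_0$ to the squared Hellinger distance. The same argument applies to a failure of member 2 alone. It also applies to the outcome with no failure, whose probability is $1-b_1-b_2+\iint f_\vartheta\ge p_0$.

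The squared Hellinger distance between the two samples of $K$ clusters is thus $O\{I_K(\vartheta-\theta)^2\}$. Take $\vartheta=\theta+2c_1\min(1,I_K^{-1/2})$, with $c_1$ so small that the total variation distance is at most $1/2$. The error probabilities of any test between the two laws then sum to at least $1/2$, which proves (b).

### Proof of (c)

*Clayton copula.* Here

$$c=(1+\nu)(uv)^{-\nu-1}(u^{-\nu}+v^{-\nu}-1)^{-2-1/\nu},\qquad \gamma=-(1+\nu)+\frac{(1+2\nu)u^{-\nu}}{u^{-\nu}+v^{-\nu}-1}.$$

Condition B1 holds with $q=\epsilon$, $d=1$, $\alpha=-(1+\nu)$ and $\gamma_0=(1+2\nu)y^{-\nu}/(y^{-\nu}+z^{-\nu})$. Condition B2 holds because $\gamma$ is bounded and $\mathcal C(M\epsilon,M\epsilon)\le M\epsilon$.

*Shared frailty.* Let $\phi(h)=Ee^{-hZ}$ and $m_i=EZ^i$. With $u=1-\phi(h_1)$ and $v=1-\phi(h_2)$, the density is

$$c=\frac{\phi''(h_1+h_2)}{\phi'(h_1)\phi'(h_2)}.$$

It is continuously differentiable up to the origin, with

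$$c(0,0)=\frac{m_2}{m_1^2},\qquad \partial_u\log c(0,0)=\frac{m_2^2-m_1m_3}{m_1^2m_2}<0 .$$

The strict inequality is the Cauchy–Schwarz inequality for nondegenerate $Z$. Both conditions hold with $q=\epsilon^2$, $d=\epsilon$, $\alpha=0$ and $\gamma_0$ a nonzero multiple of $y$.

*Gaussian copula.* Put $x_1=-\Phi^{-1}(u)$, $x_2=-\Phi^{-1}(v)$ and $\zeta=-\Phi^{-1}(\epsilon)$. Let $\mathcal M(x)=\Phi(-x)/\varphi(x)$ be the Mills ratio. Up to an additive constant,

$$\log c=\frac{\rho(x_1^2+x_2^2)}{2(1+\rho)}-\frac{\rho(x_1-x_2)^2}{2(1-\rho^2)} .$$

We have $u\,dx_1/du=-\mathcal M(x_1)$. With $\alpha=-\rho/(1+\rho)$, this gives

$$\gamma-\alpha=\frac{\rho}{1+\rho}\{1-x_1\mathcal M(x_1)\}+\frac{\rho}{1-\rho^2}\mathcal M(x_1)(x_1-x_2).$$

Recall that $\mathcal M(x)\sim x^{-1}$ and $1-x\mathcal M(x)\sim x^{-2}$ as $x\to\infty$. Write $x_j=\zeta+t_j/\zeta$. At $(u,v)=(\epsilon y,\epsilon z)$ we have $t_1\to-\log y$ and $t_2\to-\log z$ locally uniformly.

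Take $d=\zeta^{-2}$ and $q=\zeta^{-2}e^{-\zeta^2/(1+\rho)}$. In the coordinates $(t_1,t_2)$, the measure $\mathcal C$ has density proportional to

$$q\exp\Big\{-\frac{t_1+t_2}{1+\rho}-\frac{(t_1+t_2)^2}{4(1+\rho)\zeta^2}-\frac{(t_1-t_2)^2}{4(1-\rho)\zeta^2}\Big\}. \tag{11}$$

These formulas give B1, with $c_0\propto(yz)^{-\rho/(1+\rho)}$ and

$$\gamma_0=\frac\rho{1+\rho}+\frac{\rho}{1-\rho^2}\log\frac zy .$$

On $[0,M\epsilon]^2$ the $t_j$ are bounded below, and $|\gamma-\alpha|$ is at most a constant times $d(1+|t_1-t_2|)$. Dropping the quadratic terms in (11) and integrating gives B2. Finally, $e^{-\zeta^2/2}\asymp\epsilon\zeta$ and $\zeta^2\asymp\log(1/\epsilon)$, which give the stated order of $Kqd^2$. ∎
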